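# Optimal Any-Precision K-Means for 1D Data: An Exact Algorithm with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving one quantized model at several bit widths calls for nested clusterings of one-dimensional data: $k$ seed clusters, followed by $r$ rounds in which every cluster is split in two. Hyun's log-time routines build such a hierarchy greedily, with no guarantee on its error. Dynamic programming can optimize all levels together, but takes time quadratic in the number $n$ of points. This paper studies the joint problem for weighted integer data, integer codewords, and clusters that are intervals.

There are two main results. (1) A deterministic algorithm exactly minimizes any nonnegative integer combination of the squared errors of the $r+1$ levels. For every $k\le n$ it takes time $(2^rn)^{1+o(1)}\log^{O(1)}U$, where $U$ bounds the input numbers. (2) Under the $(\min,+)$-convolution hypothesis, this bound admits no polynomial improvement at $r=\lfloor\gamma\log_2n\rfloor$, for any fixed $0<\gamma<1$.

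The algorithm is a case of a more general one. It minimizes any sum of $m$ two-variable integer Monge functions, with variables in $\{0,\dots,n\}$ and values given by an oracle, in time $(mn)^{1+o(1)}\log^{O(1)}U$.

**Keywords: $k$-means clustering, any-precision quantization, multi-resolution quantizers, Monge matrices, minimum-cost flow, fine-grained complexity**

## 1. Introduction

Scalar quantization replaces each number in a data set by one of a few codewords. Choosing the codewords to minimize squared error is the one-dimensional $k$-means problem. Any-Precision LLM [2] adds the requirement that dropping the last bit of every code must leave a usable quantizer. The clusterings at consecutive bit widths must therefore be nested.

Hyun [1] computes such hierarchies quickly from sorted data and prefix sums. A $k$-cluster routine produces the seed, and a two-cluster routine then splits every cluster repeatedly. However, each cut is chosen without regard to later levels.

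This can be costly even if every step is solved optimally. Take unit weights at $0,2,4,10$, with $k=2$ and one round of splitting. The best seed is $\{0,2,4\},\{10\}$, and it leads to errors $8$ and $2$ at the two levels. The seed $\{0,2\},\{4,10\}$ leads to errors $20$ and $0$. As the finer level gains importance, the greedy choice loses an unbounded factor.

A single level can be optimized in near-linear time [6]. For the whole hierarchy, the best published bound we know is the quadratic one of Dumitrescu and Wu [3]. We prove the following about the *any-precision problem* of Section 2.1, which has weighted integer data bounded by $U$, integer codewords, and interval clusters.

1. **An exact algorithm whose cost does not depend on the seed size.**

   **Theorem 1.** *For all $k\le n$ and $r\ge0$, the any-precision problem can be solved exactly in deterministic time $(2^rn)^{1+o(1)}\log^{O(1)}U$.*

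   For polynomially bounded inputs, this is almost linear when $r=o(\log n)$. It is polynomially below $n^2$ whenever $2^r\le n^{1-\Omega(1)}$.

2. **A matching conditional lower bound.**

   **Theorem 2.** *Assume the $(\min,+)$-convolution hypothesis, and fix $0<\gamma<1$ and $\delta>0$. No algorithm solves the any-precision problem with $r=\lfloor\gamma\log_2n\rfloor$ in time $(2^rn)^{1-\delta}\log^{O(1)}U$. This holds even if $k=2$ and the objective is the sum of the errors of the first and last levels.*

   The hard instances are explicit weighted point sets, so the bound also covers algorithms that exploit the geometry of squared error.

Under the hypothesis, the optimal exponent of $n$ at depth $\lfloor\gamma\log_2n\rfloor$ is thus exactly $1+\gamma$.

## 2. Background

### 2.1 Any-Precision $k$-Means

The input consists of points $x_1\le\dots\le x_n$, weights $w_i\ge0$, and level weights $\alpha_0,\dots,\alpha_r\ge0$. All are integers of absolute value at most $U\ge2$. We are also given a seed size $k\le n$. Put $D=2^r$.

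The cluster with index range $(i,j]$ costs
$$c(i,j)=\min_{\mu\in\mathbb Z}\sum_{i<p\le j}w_p(x_p-\mu)^2,$$
and $c(i,j)=0$ for $i\ge j$. A best codeword is an integer nearest the weighted mean. Prefix sums therefore give $c(i,j)$ in $O(1)$ operations.

A *hierarchy* is a sequence $0=z_0\le z_1\le\dots\le z_{kD}=n$. Its level $b$ has $k2^b$ clusters, possibly empty, with within-cluster sum of squares
$$\mathrm{WCSS}_b=\sum_{t=1}^{k2^b}c\big(z_{(t-1)2^{r-b}},\,z_{t2^{r-b}}\big).$$
The *any-precision problem* asks for a hierarchy minimizing $\sum_b\alpha_b\mathrm{WCSS}_b$.

**Remark:** Multiplying the points by $2^p$ allows codewords with $p$ fractional bits. The resulting cost is within $4^{-p-1}(\sum_b\alpha_b)(\sum_iw_i)$ of the optimum for real codewords, and the running time grows by a factor polynomial in $p$.

### 2.2 Monge Matrices

For a matrix $M$ indexed by $\{0,\dots,n\}^2$, define its *densities*
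$$M^\square(a,b)=M(a,b+1)+M(a+1,b)-M(a,b)-M(a+1,b+1),\qquad 0\le a,b<n.$$
The matrix is *Monge* if all densities are nonnegative. Adding a function of the row or of the column leaves the densities unchanged. Telescoping gives
$$M(i,j)=M(i,0)+M(n,j)-M(n,0)+\sum_{a\ge i,\ b<j}M^\square(a,b).\tag{1}$$
We call the first column, the last row, and the list of nonzero densities the *condensed form* of $M$.

In a Monge matrix, the position of the leftmost minimum is nondecreasing from row to row. Divide and conquer therefore finds all row minima with $O(n\log n)$ evaluations.

The following fact is standard. We include the proof because our codewords are integers.

**Lemma 1.** *The matrix $c$ is Monge.*

*Proof.* For $a\ge b$, all four entries in $c^\square(a,b)$ vanish. Suppose $a<b$. Let $\mu$ be a best codeword for $(a,b+1]$. Let $\nu$ be a best codeword for $(a+1,b]$, chosen between the extreme points of that cluster. If that cluster is empty, take $\nu=\mu$.

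If $\nu\le\mu$, then $x_{a+1}$ is at least as close to $\nu$ as to $\mu$. Serving $(a,b]$ by $\nu$ and $(a+1,b+1]$ by $\mu$ therefore costs at most $c(a,b+1)+c(a+1,b)$. The case $\nu>\mu$ is symmetric. ∎

### 2.3 Minimum-Cost Flow and $(\min,+)$-Convolution

We use two published results.

**Minimum-cost flow [9].** Consider a network with $e$ arcs whose demands, capacities and costs are integers bounded by $U$ in absolute value. An integral minimum-cost flow can be computed deterministically in time $e^{1+o(1)}\log^{O(1)}U$.

**Convolution [10, 11].** Let $A,B$ be integer sequences indexed by $0,\dots,N$, with entries in $[-W,W]$. The *$(\min,+)$-convolution hypothesis* states that there is no $\delta>0$ for which all values $\min_{p+q=t}(A_p+B_q)$ can be computed in time $N^{2-\delta}\log^{O(1)}W$. Cygan et al. [10] prove that it implies the same bound for the following decision problem, which is their MaxConv UpperBound up to signs. Given three such sequences, decide whether
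$$A_p+B_q+C_{p+q}<0\quad\text{for some }p,q\ge0\text{ with }p+q\le N.\tag{2}$$

### 2.4 Relevant Works

For one level of sorted data, Wu [4] gave an $O(nk)$ algorithm. Grønlund et al. [5] review faster methods, and Chi and Lian [6] recently reached $O(n\log n)$ for every $k$.

In source coding, hierarchies are known as fixed-rate multi-resolution quantizers. Brunk and Farvardin [8] design them by a Lloyd-type iteration. Muresan and Effros [7] give polynomial-time exact algorithms for interval clusters. Dumitrescu and Wu [3] use the Monge property to optimize $B$ levels in $O(Bn^2)$ time, by tabulating the best subtree on every interval.

Several ingredients below come from earlier work:

- Ishikawa [12] and Schlesinger and Flach [13] reduce sums of two-variable convex or Monge functions to minimum cut, with up to order $n^2$ arcs per function.
- Ajanthan, Hartley and Salzmann [14] store flows in those networks as row and column offsets.
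- The duality between convex functions of differences and minimum-cost flow is classical [15], as is scaling with reduced costs [18].
- Monge matrices with few nonzero densities are studied by Gawrychowski, Gorbachev and Kociumaka [16], and Gorbachev [17] uses them in approximation schemes. We claim no novelty for the idea of sparse Monge approximation.

Here a factor-two sparse approximation is recomputed around successive dual solutions. This yields the exact optimum without building the dense network.

## 3. The Algorithm and Proof of Validity

### 3.1 Definitions and Key Observations

Take a directed graph with $m$ edges and no loops or isolated vertices. Each edge $e$ carries an integer Monge matrix $M_e$ on $\{0,\dots,n\}^2$. Its entries are bounded by $U$ in absolute value and are supplied by an oracle.

Fix $k\le n$. A **labeling** gives each vertex $u$ a sorted tuple $z_{u,1}\le\dots\le z_{u,k}$ from $\{0,\dots,n\}$. Its **energy** is
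$$E(z)=\sum_{e=(u,v)}\ \sum_{t=1}^kM_e(z_{u,t},z_{v,t}).$$
Its **counts** are
$$H_u(a)=|\{t:z_{u,t}\le a\}|,\qquad 0\le a<n.$$
Labelings correspond bijectively to integer vectors with $0\le H_u(0)\le\dots\le H_u(n-1)\le k$.

We allow $J$ side constraints of the form $H_u(a)-H_v(b)\le d$, where $d$ is an integer with $|d|\le k$. A labeling satisfying them is **feasible**. We assume that one exists, and take all minima over feasible labelings.

**Theorem 3.** *A feasible labeling of minimum energy can be found deterministically in time $(mn+J)^{1+o(1)}\log^{O(1)}U$.*

With $k=1$ and $J=0$, this minimizes an arbitrary sum of two-variable Monge functions, although their tables contain about $mn^2$ entries.

A **minorant** is a family of integer vectors $f_e,g_e$ satisfying $f_e(i)+g_e(j)\le M_e(i,j)$ for all $e,i,j$. Its energy is
$$S(z)=\sum_{e=(u,v)}\sum_t\big(f_e(z_{u,t})+g_e(z_{v,t})\big)\le E(z).$$
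The algorithm improves a minorant using two observations.

**Lemma 2 (rounding).** *Let $P$ be an integer Monge matrix with entries in $[0,U']$, where $U'\ge2$. In time $n\log^{O(1)}(nU')$ one can compute the condensed form of an integer Monge matrix $\tilde P$ that has $O(n\log U')$ nonzero densities and satisfies $P/2\le\tilde P\le P$.*

*Proof.* Subtract from each row its minimum, obtaining $R\ge0$. It suffices to approximate $R$ and add the minima back. Let $\pi(i)$ be the position of the leftmost zero in row $i$, so that $\pi$ is nondecreasing. Put
$$\Delta_a(j)=R(a+1,j)-R(a,j).$$
By the Monge property, $\Delta_a(j)$ is nonincreasing in $j$.

Each column of $R$ first falls and then rises. Indeed:

- If $\pi(a+1)\le j$, then $\Delta_a(j)\le\Delta_a(\pi(a+1))\le0$.
- If $\pi(a)\ge j$, then $\Delta_a(j)\ge\Delta_a(\pi(a))\ge0$.

The first condition holds on a prefix of the indices $a$, and the second on a suffix. At most one index satisfies neither. Binary search therefore finds a row $h(j)$ such that $\Delta_a(j)\le0$ for $a<h(j)$ and $\Delta_a(j)\ge0$ for $a\ge h(j)$.

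For an integer $y\ne0$, let $\operatorname{rd}(y)=\operatorname{sign}(y)\,2^{\lfloor\log_2|y|\rfloor}$, and let $\operatorname{rd}(0)=0$. Define $\tilde R$ by
$$\tilde R(h(j),j)=R(h(j),j),\qquad \tilde R(a+1,j)-\tilde R(a,j)=\operatorname{rd}(\Delta_a(j)).$$
Moving away from row $h(j)$, column $j$ of $R$ starts at a nonnegative value and grows by nonnegative increments. Rounding retains between half and all of each increment. Hence $R/2\le\tilde R\le R$.

Since $\operatorname{rd}$ is nondecreasing,
$$\tilde R^\square(a,b)=\operatorname{rd}(\Delta_a(b))-\operatorname{rd}(\Delta_a(b+1))\ge0.$$
For fixed $a$, the monotone sequence $\operatorname{rd}(\Delta_a(\cdot))$ takes $O(\log U')$ values. Binary search locates its changes, and thus all nonzero densities.

The first column of $\tilde R$ is obtained by summation. Applying (1) at $(h(j),j)$ then gives $\tilde R(n,j)$. One sweep over the densities with a binary indexed tree computes the $n+1$ sums this requires. ∎

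**Lemma 3 (sparse instances).** *Suppose the matrices are given in condensed form, with $s$ nonzero densities in total and entries bounded by $U'$. In time $(mn+J+s)^{1+o(1)}\log^{O(1)}U'$ one can find an optimal labeling and a minorant with $\min S=\min E$. The entries of the minorant are bounded by $6U'$.*

*Proof.* For any vector $f$,
$$\sum_tf(z_{u,t})=kf(n)+\sum_{a<n}\big(f(a)-f(a+1)\big)H_u(a).$$
Because the tuples are sorted,
$$|\{t:z_{u,t}\le a,\ z_{v,t}>b\}|=\big(H_u(a)-H_v(b)\big)_+,$$
where $y_+=\max(y,0)$. Thus (1) gives
$$E=\ell(H)+\sum_{e=(u,v)}\sum_{a,b}M_e^\square(a,b)\big(H_u(a)-H_v(b)\big)_+,\tag{3}$$
where $\ell$ is affine with integer coefficients.

**The flow problem.** Create a node for each count, and a reference node $o$ with $H_o=0$. All constraints, including monotonicity and the bounds $0$ and $k$, now have the form $H_x-H_y\le d$. Minimizing (3) over real $H$ is a feasible and bounded linear program. Its dual is the following minimum-cost flow problem.

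- A term $\omega(H_x-H_y)_+$ gives an arc $x\to y$ of capacity $\omega$ and cost $0$.
- A constraint $H_x-H_y\le d$ gives an uncapacitated arc $x\to y$ of cost $d$.
- The net inflow at $x\ne o$ is the coefficient of $H_x$ in $\ell$. Node $o$ balances the total.

In a basic optimal solution, no arc carries more than the sum of the absolute demands and the finite capacities. We may use this sum in place of infinite capacity and compute an integral optimal flow by [9].

**The labeling.** By complementary slackness, $H$ is optimal if $H_x-H_y$ is at most the cost of every residual arc $x\to y$ of the original network. The residual network has no negative cycle. Add a root with a zero-cost arc to every node. The negated distances from this root, shifted so that $H_o=0$, are an integral optimal $H$.

One more flow computation finds these distances. Give all arcs capacity equal to the number of nodes, and send one unit from the root to each node. An optimal flow uses only arcs that are tight for the distances, and reaches every node. A traversal of its support therefore gives the distances.

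**The minorant.** Let $\varphi_e(a,b)\in[0,M_e^\square(a,b)]$ be the flow on the corresponding arc in the first computation. Define
$$f_e(i)=M_e(i,0)-M_e(n,0)+\sum_{a\ge i}\sum_b\varphi_e(a,b),$$
$$g_e(j)=M_e(n,j)-\sum_{b\ge j}\sum_a\varphi_e(a,b).$$
By (1),
$$M_e(i,j)-f_e(i)-g_e(j)=\sum_{a\ge i,\ b<j}(M_e^\square-\varphi_e)(a,b)+\sum_{a<i,\ b\ge j}\varphi_e(a,b)\ge0.$$
So this is a minorant, and its energy is
$$S=\ell(H)+\sum_{e=(u,v)}\sum_{a,b}\varphi_e(a,b)\big(H_u(a)-H_v(b)\big).$$

Let $\psi\ge0$ denote the flow on the constraint arcs. For feasible $H$, we have $S\ge S+\sum\psi\,(H_x-H_y-d)$. By flow conservation, the right side does not depend on $H$. It is the dual objective value, which equals $\min E$. Together with $S\le E$, this gives $\min S=\min E$.

Finally, the densities of each matrix sum to at most $4U'$ by (1). This bounds the entries of $f_e$ and $g_e$ by $6U'$. ∎

### 3.2 Algorithm Description

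1. **Initialize:** Set $f_e=-U$ and $g_e=0$ on every edge.
2. **Round the remainders:** Apply Lemma 2 to each matrix $P_e(i,j)=M_e(i,j)-f_e(i)-g_e(j)$. Put $\tilde M_e(i,j)=f_e(i)+g_e(j)+\tilde P_e(i,j)$.
3. **Solve the sparse instance:** Apply Lemma 3 to the matrices $\tilde M_e$. Record its labeling $z$, and replace $f_e,g_e$ by its minorant.
4. **Repeat:** Perform Steps 2 and 3 a total of $\lceil\log_2(2kmU)\rceil+2$ times. Return the last $z$.

### 3.3 Proof of Validity

We prove Theorem 3. A minorant for the matrices $\tilde M_e$ is also one for the matrices $M_e$, because $\tilde M_e\le M_e$. Hence every $P_e$ is nonnegative and Monge, as Step 2 requires.

Consider a round that begins with minorant energy $S$, and define its gap as $\Gamma=\min E-\min S$. Let $\tilde E$ be the energy of the sparse instance. By Lemma 2,
$$\tfrac12(E+S)\le\tilde E\le E.\tag{4}$$

**The gap halves.** The new minorant energy $S'$ satisfies
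$$\min S'=\min\tilde E\ge\tfrac12(\min E+\min S).$$
The next gap is therefore at most $\Gamma/2$.

**The gap bounds the error.** The recorded labeling minimizes $\tilde E$. By (4),
$$E(z)\le2\tilde E(z)-S(z)\le2\min E-\min S=\min E+\Gamma.$$

Initially $\Gamma\le2kmU$, so the last round begins with $\Gamma<1$. Energies are integers, and hence the returned labeling is optimal.

### 3.4 Complexity Analysis

Every entry of $\tilde M_e$ lies between $f_e(i)+g_e(j)$ and $M_e(i,j)$. By Lemma 3, a common bound on these entries grows by a factor of at most $12$ per round. There are $O(\log(kmU))$ rounds, so all numbers are bounded by $(nmU)^{O(1)}$.

Each round therefore has $O(mn\log(nmU))$ nonzero densities. Lemmas 2 and 3 give total time $(mn+J)^{1+o(1)}\log^{O(1)}U$. This completes the proof of Theorem 3. ∎

### 3.5 Computing the Optimal Hierarchy

Using one vertex per boundary would introduce a factor $k$. Instead, one vertex represents the corresponding boundaries of all $k$ seed clusters.

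*Proof of Theorem 1.* Use vertices $0,\dots,D$. For $0\le b\le r$ and $0\le s<2^b$, add an edge from $s2^{r-b}$ to $(s+1)2^{r-b}$ with matrix $\alpha_bc$. There are $2D-1$ edges. Their matrices are Monge by Lemma 1, with entries at most $(nU)^{O(1)}$.

For every $0\le a<n$, impose
$$H_{u+1}(a)\le H_u(a)\quad(0\le u<D),\qquad H_0(a)=H_D(a)+1.$$
These are $O(Dn)$ side constraints.

The inequalities say that $z_{u,t}\le z_{u+1,t}$ for all $t$. The equalities say that the sorted tuples
$$(z_{0,1},\dots,z_{0,k},n)\quad\text{and}\quad(0,z_{D,1},\dots,z_{D,k})$$
have the same counts, and hence coincide. Thus the first seed cluster starts at $0$, each later one starts where its predecessor ends, and the last ends at $n$.

Consequently $z_{(t-1)D+u}=z_{u,t}$ is a bijection between feasible labelings and hierarchies. Under it, the energy equals $\sum_b\alpha_b\mathrm{WCSS}_b$. Apply Theorem 3. ∎

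## 4. The Lower Bound and Proof of Validity

We encode about $D/\log D$ values of $p+q$ in (2) into one instance with $O(N)$ points. The construction has three parts:

- A **ladder** turns the available number of clusters into an integer $a$.
- A **convolution gadget** uses $a$ to fix the sum $p+q$.
- A **selector** lets the seed cut choose the number of clusters.

Until Section 4.4, positions, weights and codewords are real. Write $\mathrm{OPT}_h(X)$ for the least squared error of a partition of $X$ into at most $h$ intervals.

We use two elementary identities. The cost of a cluster, expanded about any point $v$, is
$$\sum w(x-v)^2-\frac{\big(\sum w(x-v)\big)^2}{\sum w}.\tag{5}$$
Merging clusters of weights $w,w'$ whose means differ by $\Delta$ increases the cost by $\frac{ww'}{w+w'}\Delta^2$.

### 4.1 The Ladder

For a large integer $\kappa$, put
$$\rho=1+1/\kappa,\qquad L=6\kappa\lceil\log_2\kappa\rceil.$$
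Then $\kappa^6\le\rho^L\le\kappa^{O(1)}$. The ladder has a point at $\rho^i$ of weight $\rho^{-i}$ for each $1\le i\le L$. Its total weight is below $\kappa$.

A *configuration* of *type* $(a,s)$ assigns the first $a$ points to a fixed codeword at $-\beta$. It divides the others into $s$ nonempty intervals, called *free clusters*, each served by its own mean. The cost of a configuration $P$ satisfies
$$G_\beta(P)=G_0(P)+2\beta a+\beta^2\sum_{i\le a}\rho^{-i}.\tag{6}$$
Let $G_\beta(a,s)$ be the least cost of that type.

**Lemma 4.** *In time $\kappa^{O(1)}$ one can compute rationals $\beta,g\ge\kappa^{-O(1)}$ with $\beta\kappa\le1/4$, and types $(a_j,s_j)$ for $0\le j<\kappa$ together with their costs, such that:*

1. *The $a_j$ are distinct, and the $s_j$ are distinct.*
2. *If two configurations have at most $2s_j$ free clusters in total and are not both of type $(a_j,s_j)$, their total cost is at least $2G_\beta(a_j,s_j)+g$.*

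*Proof.* Put $\Psi_\lambda(P)=G_0(P)+\lambda s+2\beta a$ and $\lambda_j=\lambda_0\rho^j$. We choose $\beta$ and $\lambda_0$ first.

**Separating the types.** Let $R=2\kappa(L+1)^4$ and $h=1/(4\kappa R^2)$. Consider the $R^2$ choices
$$\beta\in\{h,2h,\dots,Rh\},\qquad\lambda_0\in\kappa^2+\{h,2h,\dots,Rh\}.$$
Fix $j$ and two distinct types. The difference between their least values of $\Psi_{\lambda_j}$ is affine in $(\beta,\lambda_0)$, and the coefficient of one of these variables has magnitude at least $1$. So the difference has magnitude below $h/2$ for at most $R$ choices.

In total, at most $\kappa(L+1)^4R<R^2$ choices are excluded. We find a remaining one by tabulating $G_0(a,s)$ with dynamic programming and trying all choices.

Let $(a_j,s_j)$ be the type minimizing $\Psi_{\lambda_j}$. The last term of (6) lies between $0$ and $\beta^2\kappa\le h/4$. Hence this type also minimizes $G_\beta+\lambda_js$, with margin $g=h/4$ over every other type. Adding this inequality for two configurations proves assertion 2, since $\lambda_j>0$.

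**The ends of a minimizer.** For large $\kappa$ we have $\kappa^2\le\lambda_j\le3\kappa^2$ and $2\beta L\le1$.

Every minimizer of $\Psi_{\lambda_j}$ has the last point as a free singleton. Otherwise, separating that point would save at least
$$\tfrac12\rho^{-L}(\rho^L-\rho^{L-1})^2=\frac{\rho^L}{2(\kappa+1)^2}>\lambda_j.$$

Every minimizer also has $a\ge1$. Suppose $a=0$, and let $\mu$ be the mean of the first cluster. If $\mu\le5$, give the whole cluster to the fixed codeword. This changes $\Psi_{\lambda_j}$ by at most $25\kappa+1-\lambda_j<0$. If $\mu>5$, give it only the first point. The change is at most $\rho^{-1}\big(\rho^2-(\mu-\rho)^2\big)+2\beta<0$.

**Self-similarity.** Suppose $P$ ends with a free singleton. Delete that singleton and move all remaining cuts one place to the right, obtaining $P^+$. This is a bijection onto the configurations with $a\ge1$. It changes the type from $(a,s)$ to $(a+1,s-1)$.

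The shift multiplies positions by $\rho$ and weights by $\rho^{-1}$, so $G_0(P^+)=\rho+\rho G_0(P)$. Therefore
$$\Psi_{\rho\lambda}(P^+)=\rho\Psi_\lambda(P)-2\beta(\rho-1)a(P)+(\rho-\rho\lambda+2\beta).$$
Let $P$ minimize $\Psi_{\lambda_j}$, and let $Q^+$ minimize $\Psi_{\lambda_{j+1}}$. Comparing $Q$ with $P$, and $Q^+$ with $P^+$, gives
$$0\le\rho\big(\Psi_{\lambda_j}(Q)-\Psi_{\lambda_j}(P)\big)\le2\beta(\rho-1)\big(a(Q)-a(P)\big).$$
Thus $a_{j+1}=a(Q)+1>a_j$.

Finally, the comparison of two types with equal $s$ does not depend on $\lambda$. So $s_j=s_{j'}$ would force $a_j=a_{j'}$. This proves assertion 1. ∎

### 4.2 The Convolution Gadget

Assume $L\le N$, and fix an integer offset $d\in[-L,N]$. In this section and the next, $O(\cdot)$ in an error term hides factors polynomial in $N$ and $W$. Put $\theta=1/(10W)$, and let $\varepsilon$ be a sufficiently small inverse power of $NW$.

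For $1\le i\le N$, define
$$\xi_i=i-\frac{1+d}2+\frac\theta4(A_i-A_{i-1}),\qquad
\eta_i=i-\frac{1+d}2+\frac\theta4(B_i-B_{i-1}).$$
Both sequences are increasing, and
$$4\sum_{i\le p}\xi_i=2p^2-2dp+\theta(A_p-A_0).\tag{7}$$
The same identity holds for $\eta$ and $B$.

The set $X$ consists of the following $2N+2L+3$ points.

| Points | Positions | Weights |
|---|---|---|
| Central anchor | $0$ | $1$ |
| Outer anchors | $\pm2$ | $1/\varepsilon$ |
| Two ladders | $\pm(2+\beta+\rho^i)$ | $\varepsilon\rho^{-i}$ |
| Left light points | $-1-\varepsilon^2\xi_i$ | $\varepsilon^2$ |
| Right light points | $1+\varepsilon^2\eta_i$ | $\varepsilon^2$ |

**Lemma 5.** *For every $j$ such that $t=a_j+d$ lies in $[0,N]$,*
$$\mathrm{OPT}_{2s_j+3}(X)=\tau_j+\varepsilon^4\theta\min_{p+q=t}(A_p+B_q)+O(\varepsilon^5).$$
*Given the output of Lemma 4, all the numbers $\tau_j$ can be computed in $O(N)$ operations.*

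*Proof.* Write $G=G_\beta(a_j,s_j)$. Use an optimal configuration of type $(a_j,s_j)$ on each ladder, with the outer anchors as the fixed codewords. Attach the light points to the central anchor. This costs $2\varepsilon G+O(\varepsilon^2)$.

A cluster containing two anchors costs at least $2$. An optimal partition therefore separates the anchors, and induces ladder configurations $P,P'$ with at most $2s_j$ free clusters in total. Discarding the light points and applying (5) shows that its cost is at least
$$\varepsilon\big(G_\beta(P)+G_\beta(P')\big)-O(\varepsilon^3).$$
By Lemma 4 and the choice of $\varepsilon$, both configurations have type $(a_j,s_j)$.

All $2s_j+3$ clusters are now accounted for, so every light point shares a cluster with an anchor. The free clusters can be optimized independently of the light points. It remains to choose the numbers $p,q\in[0,N]$ of left and right light points in the central cluster.

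Apply (5) about each anchor. The first terms, together with the costs of the free clusters, sum to
$$2\varepsilon G+K_0+4\varepsilon^4\Big(\sum_{i\le p}\xi_i+\sum_{i\le q}\eta_i\Big),$$
where $K_0=\varepsilon^2\sum_i\big((1-\varepsilon^2\xi_i)^2+(1-\varepsilon^2\eta_i)^2\big)$.

For the central cluster, the term subtracted in (5) is $\varepsilon^4(q-p)^2+O(\varepsilon^6)$.

For the outer clusters, put
$$\nu=\sum_{i\le a_j}\rho^{-i}(\rho^i+\beta)\in[a_j,\ a_j+\tfrac14].$$
The right anchor's cluster has weight $\varepsilon^{-1}+O(\varepsilon)$. Its first moment about that anchor is $\varepsilon\nu-\varepsilon^2(N-q)+O(\varepsilon^4)$. Its subtracted term is therefore
$$\varepsilon^3\nu^2-2\varepsilon^4\nu(N-q)+O(\varepsilon^5).$$
The left side gives the same expression with $p$ in place of $q$.

Now use (7) and the identity $2p^2+2q^2-(q-p)^2=(p+q)^2$. The total cost is
$$K_1+\varepsilon^4\Big[(p+q-\nu-d)^2+\theta(A_p+B_q)\Big]+O(\varepsilon^5),$$
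where
$$K_1=2\varepsilon G+K_0-2\varepsilon^3\nu^2+\varepsilon^4\big(4\nu N-(\nu+d)^2-\theta(A_0+B_0)\big).$$

The square inside the brackets is at most $1/16$ when $p+q=t$, and at least $9/16$ otherwise. The other term varies by at most $4\theta W=2/5$. So the bracket is minimized with $p+q=t$. Take $\tau_j=K_1+\varepsilon^4(\nu-a_j)^2$. ∎

We now fix $\varepsilon$ so small that the error in Lemma 5 is at most $\varepsilon^4\theta/8$. All positions, weights and inverse weights of $X$ are then bounded by a polynomial in $NW$.

### 4.3 The Selector

**Lemma 6.** *Let $r\ge1$, and let $e_1,\dots,e_D$ be reals bounded in absolute value by a polynomial in $NW$. One can construct an instance with $|X|+D$ points, $k=2$, $\alpha_0=\alpha_r=1$ and all other $\alpha_b=0$, whose optimum is*
$$V-1+\sigma\min_{1\le h\le D}\big(\mathrm{OPT}_h(X)+e_h\big).$$
*The construction takes $O(|X|+D)$ arithmetic operations and square roots, and also gives $V$ and $\sigma\ge(NW)^{-O(1)}$, provided that $D\le N$.*

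*Proof.* Let $\zeta$ be a sufficiently small inverse power of $NW$. Let $w(X)$ be the total weight of $X$, and put $\sigma=\zeta^2/w(X)$ and $\Lambda=D+1$. Define $F_0=F_\Lambda=0$ and
$$F_i=-\sqrt{(1-\sigma e_{\Lambda-i})\,\frac{i(\Lambda-i)}{\Lambda}},\qquad1\le i\le D.$$
Place a unit weight at each *site* $v_i=F_i-F_{i-1}$, for $1\le i\le\Lambda$.

The function $-\sqrt{y(\Lambda-y)}$ has second derivative at least $2/\Lambda$. Hence $v_{i+1}-v_i\ge2\Lambda^{-3/2}-O(\zeta^2)$, and the sites are in increasing order.

Replace the first site by a copy of $X$ with total weight $1$, mean $v_1$, and distances multiplied by $\zeta$. Costs inside this copy are multiplied by $\sigma$. The whole instance has mean zero. Let $V=\sum wx^2$ be its second moment.

By (5), a seed cut with weight $\omega$ and first moment $F$ on its left costs
$$V-\frac{\Lambda F^2}{\omega(\Lambda-\omega)}.$$
For the cut after site $i\le D$, this equals $V-1+\sigma e_{\Lambda-i}$.

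After that cut, the right seed cluster contains at most $D$ sites, so it contributes zero at level $r$. The left seed cluster contains the copy of $X$ and $i-1$ other sites. Isolating those sites leaves $\Lambda-i$ clusters for $X$, at cost $\sigma\,\mathrm{OPT}_{\Lambda-i}(X)=O(\zeta^2)$. This is optimal for small $\zeta$, because a cluster meeting two sites costs at least an inverse polynomial independent of $\zeta$. These cuts therefore give exactly the values in the statement, all of which are $V-1+O(\zeta^2)$.

It remains to exclude other seed cuts. A cut with an empty side costs $V$. A cut inside the copy of $X$ has $\omega\le1-\omega_{\min}$, where $\omega_{\min}$ is the least weight in the copy. It has $F=\omega(v_1+O(\zeta))$. Since $\Lambda v_1^2/(\Lambda-1)=1+O(\zeta^2)$, its cost is at least $V-1+\omega_{\min}-O(\zeta)$. Neither kind of cut is optimal for small $\zeta$. ∎

### 4.4 Proof of Theorem 2

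Suppose that the excluded algorithm exists. We solve (2) in subquadratic time. Below, $\tilde O$ hides powers of logarithms of the sequence length and of $W$.

**Parameters.** For large $N$, put $n=3N$ and $r=\lfloor\gamma\log_2n\rfloor$, so that $D=\Theta(N^\gamma)$. Choose the largest $\kappa$ with $2L+3\le D$. Then $\kappa=\Theta(D/\log D)$. The instance of Lemma 6 has at most $2N+2D\le n$ points. We pad it to size $n$ with points of weight zero.

**One offset.** For each $j$ with $a_j+d\in[0,N]$, set
$$e_{2s_j+3}=-\tau_j+\varepsilon^4\theta\,C_{a_j+d}.$$
These indices are distinct and at most $D$. Set all other $e_h$ to $1$.

Consider $\min_h(\mathrm{OPT}_h(X)+e_h)$. By Lemma 5, it is at most $-\frac78\varepsilon^4\theta$ if (2) has a solution with $p+q\in\{a_j+d:0\le j<\kappa\}$. Otherwise it is at least $-\frac18\varepsilon^4\theta$. By Lemma 6, knowing the optimum of the constructed instance within $\sigma\varepsilon^4\theta/8$ distinguishes the two cases.

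**Integer inputs.** Multiply positions and weights by an integer $Z$ and round them, keeping the order of the points. After dividing the objective by $Z^3$, integer codewords correspond to multiples of $1/Z$. For each hierarchy, the objective is Lipschitz in the positions, weights and codewords over the relevant range, with constant $(NW)^{O(1)}$. The optimum therefore changes by at most $(NW)^{O(1)}/Z$.

Some $Z=(NW)^{O(1)}$ thus gives the required accuracy. It suffices to compute all real quantities to $O(\log(NW))$ bits. The integer instance has $U=(NW)^{O(1)}$ and is built in $\tilde O(N)$ time.

**All sums.** Each $t\in[0,N]$ belongs to $\kappa$ of the $N+L+1$ sets $\{a_j+d:0\le j<\kappa\}$ with $-L\le d\le N$. Some offset therefore always covers a fraction $\kappa/(N+L+1)$ of the uncovered values. Choosing greedily, $O((N/\kappa)\log N)$ offsets cover them all.

We can now decide (2) in time
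$$\tilde O\Big(\frac ND\big(N+(DN)^{1-\delta}\big)\Big)=\tilde O(N^{2-\delta'}),\qquad\delta'=\min(\gamma,\delta).$$
This excludes the computation of the ladder data and the offsets. That takes time $(N\log W)^{O(1)}$ and does not depend on $A,B,C$.

**Sharing the preprocessing.** Given sequences of length $N_0$, take $N=\lceil N_0^{\chi}\rceil$. Choose the constant $\chi>0$ so small that preprocessing takes $\tilde O(N_0)$ time.

Cut $A$ and $B$ into blocks of length $\lfloor N/2\rfloor$. Each pair of blocks, with the corresponding segment of $C$, gives an instance of (2) with parameter $N$ after padding with large values. There are $O((N_0/N)^2)$ pairs, and they share the preprocessing. The total time is $\tilde O(N_0^{2-\chi\delta'})$, which contradicts the hypothesis. ∎

## 5. Conclusion

For integer inputs, integer codewords and interval clusters, the seed and all $r$ refinements can be optimized together in time $(2^rn)^{1+o(1)}\log^{O(1)}U$. The seed size does not enter this bound. The factor $2^r$ is necessary up to subpolynomial terms at every depth $\lfloor\gamma\log_2n\rfloor$ with $0<\gamma<1$, unless $(\min,+)$-convolution has a truly subquadratic algorithm.

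**Limitations:** Clusters are required to be intervals, as in [1, 3], although clusters that are unions of intervals can sometimes do better [7]. The running time depends on the bit length of the input. The algorithm relies on almost-linear minimum-cost flow and has not been implemented, so we make no claim about practical speed. Finally, the lower bound uses point weights, and it leaves open whether unit-weight data admit a faster algorithm.
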